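# Linear Self-Attention Clusters Almost Every Input Above a Sharp Spectral Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether tokens collapse as depth grows is a basic question about normalized self-attention. For unmasked attention and generic inputs, existing answers rely on an energy that is available when the value matrix is tied to the query–key matrix. This paper treats linear attention with a residual connection, token normalization, identity values and a general symmetric query–key matrix $A$, in every dimension $d\ge2$ and for every number of tokens $n\ge2$. Generic behavior is shown to be decided by the sign of $\lambda_1+(n-1)\lambda_2$, where $\lambda_1\le\lambda_2$ are the two smallest eigenvalues of $A$. When this quantity is positive, almost every input aligns along a single line in time average. When it is negative, an open set of inputs stays spread forever. For every nonzero positive semidefinite $A$, almost every input converges to two antipodal points at an exactly identified exponential rate. A complete criterion follows for symmetric heads of rank less than $d$. The proofs replace the missing energy by an *invariant measure* on the linear maps that transport the tokens. The argument extends to nonsymmetric, depth-dependent query–key matrices with positive definite symmetric part, for long sequences and values close to the identity.

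## 1 Introduction

Deep attention networks tend to make their tokens indistinguishable (Dong et al., 2021). Geshkovski et al. (2025) model this effect by treating depth as time and normalized tokens as interacting particles on a sphere. When all weight matrices are the identity, the particles follow a gradient flow, and almost every input can be shown to cluster. The extension to general weights is raised there as an open direction.

The difficulty is already present for linear attention with identity values. The usual energy argument needs the value matrix to be a multiple of the query–key matrix. Arguments based on shrinking cones need nonnegative attention weights, whereas linear attention scores take both signs. Li et al. (2026) analyze linear attention with general weights on the circle and explore higher dimensions numerically.

**Central question.** *For which query–key matrices does normalized linear attention cluster almost every input, in arbitrary dimension and at finite sequence length?*

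For symmetric query–key matrices, the answer involves only two eigenvalues and the number of tokens.

### 1.1 Contributions

- *An invariant measure.* All tokens are transported by one linear map. With identity values, its inverse $h$ evolves so as to preserve $dh/|\det h|$, whatever the query–key matrix (Theorem 4.1).
- *A sharp threshold.* Almost every input clusters in time average if $\lambda_1+(n-1)\lambda_2>0$, and an open set of inputs does not if $\lambda_1+(n-1)\lambda_2<0$ (Theorem 4.4). Nonzero positive semidefinite matrices give exponential convergence (Theorem 4.3). Symmetric low-rank heads are classified completely (Corollary 4.5).
- *General weights.* Exponential alignment is proved under an explicit condition that allows nonsymmetric and depth-dependent weights (Proposition 4.6).

## 2 Related Work

**Clustering in Attention Dynamics.** Almost-everywhere clustering for identity weights follows from the analysis of energy landscapes (Markdahl et al., 2018; Criscitiello et al., 2024; Geshkovski et al., 2025). Burger et al. (2025) study gradient flows in which the value and query–key matrices agree up to sign. For softmax attention, general query–key matrices have been handled for inputs in a hemisphere (Geshkovski et al., 2025; Abella et al., 2024) and under a causal mask (Karagodin et al., 2024). Wu et al. (2024) show that the effect of normalization on rank collapse depends on the weights. The present proofs use no interaction energy, hemisphere condition or mask.

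**Linear Attention.** Linear attention replaces the softmax by an inner product (Katharopoulos et al., 2020). The closest work is Li et al. (2026), which studies the same continuous-depth model. Its analysis allows general value matrices and centers on the circle, including mean-field dynamics from wrapped Cauchy initializations. The results below are more restrictive about values, but they hold in every dimension and for almost every finite input.

**Group Reductions and Density Methods.** The reduction of identically forced particles to a flow on a transformation group is due to Watanabe and Strogatz (1994) and Marvel et al. (2009). It was developed geometrically by Chen et al. (2017) and Lipton et al. (2021). Section 3.2 uses the projective form of this idea. The use of a density in place of a Lyapunov function to prove almost-global convergence goes back to Rantzer (2001). The additions here are the explicit invariant measure and the estimates that turn it into collapse to a single line.

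## 3 Methodology

**Motivation.** Non-clustered equilibria exist, so no convergence theorem can cover every input. The task is to show that the exceptional inputs form a null set without first classifying them.

### 3.1 Normalized Linear Attention

Throughout, $n,d\ge2$, matrix norms are operator norms, and $P_x=I-xx^\top$.

**Definition 3.1 (Attention Flow).** Tokens $x_1,\dots,x_n\in\mathbb S^{d-1}$ evolve by

$$
\dot x_i=P_{x_i}\Big(\frac1n\sum_{j=1}^n (x_j^\top Ax_i)\,Vx_j\Big)=P_{x_i}Lx_i,\qquad L=VMA,\quad M=\frac1n\sum_{j=1}^n x_jx_j^\top. \tag{1}
$$

Here $A$ is the query–key matrix and $V$ is the value matrix. Except in Theorem 4.1 and Proposition 4.6, $V=I$ and $A$ is constant and symmetric, with eigenvalues $\lambda_1\le\dots\le\lambda_d$.

Equation (1) is unchanged when any token is replaced by its negative. Clustering therefore means alignment along a line.

**Definition 3.2 (Spread and Self-Score).** Let $D_{ij}=|x_i\wedge x_j|$ be the sine of the angle between two tokens. The *spread* is $D=\max_{i,j}D_{ij}$. The *accumulated self-score* is $s(t)=\int_0^t\operatorname{tr}L$. An input *clusters in time average* if $\frac1T\int_0^TD\,dt\to0$. It *stays spread* if $\inf_{t\ge0}D(t)>0$.

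Clustering in time average is equivalent to $D(t)\to0$ along a set of times of density one. "Almost every input" refers to the uniform measure on $(\mathbb S^{d-1})^n$.

### 3.2 The Transport Matrix

Fix $a_1,\dots,a_n\in\mathbb R^d$ in *general position*, meaning that any $d$ or fewer of them are linearly independent. For $g\in\mathrm{GL}_d(\mathbb R)$ set $y_j=ga_j$ and $x_j=y_j/|y_j|$. This makes $L$ a bounded smooth function of $g$. The equation

$$
\dot g=Lg,\qquad\text{equivalently}\qquad \dot h=-hL\quad\text{for } h=g^{-1}, \tag{2}
$$

has a global flow $\Phi_t$. The corresponding tokens solve (1), and $\det h_t=e^{-s(t)}\det h_0$.

**Lemma 3.3 (Transfer).** Suppose that, for every $(a_j)$ in general position, a Borel property holds for the input $(ga_j/|ga_j|)_j$ for almost every $g$. Then it holds for almost every input.

*Proof.* Almost every $(a_j)$ is in general position. By Fubini's theorem, there is a $g$ for which the property holds for almost every $(a_j)$. The map $(a_j)\mapsto(ga_j)$ preserves null sets. ∎

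## 4 Theoretical Analysis

The argument follows the chain

$$
\text{attention flow}\xrightarrow{\text{Thm 4.1}}\text{invariant measure}\xrightarrow{\text{growth bounds on }h}D\le\mathrm{poly}\cdot e^{-s}\xrightarrow{\text{spectrum of }A}\text{clustering}.
$$

**Theorem 4.1 (Invariant Measure).** Let $d\nu=dh/|\det h|$. Let $A(t)$ and $V(t)$ be piecewise continuous, with $\|A\|\le K$ and $\|V-I\|\le\varepsilon$. The Jacobian of $\Phi_t$ with respect to $\nu$ lies between $e^{-(2d-1)\varepsilon Kt}$ and $e^{(2d-1)\varepsilon Kt}$. In particular, $\nu$ is invariant when $V=I$.

*Proof.* This is Liouville's formula together with the cancellation $P_xx=0$. See Appendix A.1.

**Lemma 4.2 (Moment Bound).** For $0<\theta<1$, $R\ge1$ and $0<\delta\le1$,

$$
\int_{\|h\|\le R,\ |\det h|\ge\delta}\Big(\frac{D}{|\det h|}\Big)^{\theta}d\nu\le C\,R^{d(d-1-\theta)}\Big(1+\log\frac{R^d}{\delta}\Big),
$$

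where $C$ depends only on $\theta$ and $(a_j)$.

*Proof.* Two rows of $h$ are integrated in polar coordinates. See Appendix A.2.

**Theorem 4.3 (Exponential Clustering).** Let $A\succeq0$ and $A\ne0$. For almost every input there are signs $\epsilon_i\in\{\pm1\}$, a unit vector $v$ with $\lambda_*:=v^\top Av>0$, and constants $c,C>0$ such that, for all $t\ge0$,

$$
|x_i(t)-\epsilon_iv|\le Ce^{-\lambda_*t},\qquad ce^{-\lambda_*t}\le D(t)\le Ce^{-\lambda_*t}.
$$

*Proof.* Positivity gives $\|h\|=O(1+s)$, and Lemma 4.2 is applied with $s$ as the clock. See Appendix A.3.

The following theorem shows that positivity can be relaxed, and by how much.

**Theorem 4.4 (Sharp Spectral Threshold).** Let $\Theta=\lambda_1+(n-1)\lambda_2$.

1. If $\Theta>0$, almost every input clusters in time average.
2. If $\Theta<0$, a nonempty open set of inputs stays spread.

*Proof.* Above the threshold, the invariant measure shows that generically at most one token can avoid the cluster. A token that avoids it for a positive fraction of the time forces $s$ to grow linearly, which contradicts $D\le\mathrm{poly}(t)\,e^{-s}$. Below the threshold, either a non-clustered equilibrium is stable or all clusters are repelling. See Appendices A.4 and A.5.

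**Corollary 4.5 (Low-Rank Heads).** Let $A$ be symmetric of rank less than $d$. Then $D(t)\to0$ for almost every input if and only if $A\succeq0$ and $A\ne0$.

*Proof.* Sufficiency is Theorem 4.3. If $A=0$, the tokens do not move. If $A$ is singular and $\lambda_1<0$, then $\lambda_2\le0$, so $\Theta<0$. ∎

**Proposition 4.6 (Nonsymmetric and Depth-Dependent Weights).** In the setting of Theorem 4.1, suppose that $x^\top A(t)x\ge\alpha>0$ for all $t$ and all unit $x$. Then, for almost every input,

$$
\limsup_{t\to\infty}\frac{\log D(t)}{t}\le-\alpha+K\Big(\frac{d(d-2)}{n}+d^2\varepsilon\Big).
$$

In particular, for $V=I$ the spread decays exponentially whenever $n>d(d-2)K/\alpha$. On the circle this covers every $n$.

*Proof.* Only a few tokens can lie near a subspace that $g$ contracts, which limits the growth of $\|h\|$. See Appendix A.6.

## 5 Discussion

**Why the limit is a line.** Since $|\det h|$ is proportional to $e^{-s}$, a positive self-score pushes $h$ toward the singular matrices. The invariant measure prevents it from concentrating near matrices of corank two or more. A single small singular value of $h$ is a single dominant singular value of $g$, and that direction captures the tokens.

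**Why sequence length enters.** Place $n-1$ tokens on the eigenvector of $\lambda_2>0$ and one token on the eigenvector of $\lambda_1<0$. This is an equilibrium, and a small attention score between the two groups grows at rate $\Theta/n$. Theorem 4.4 shows that this elementary configuration locates the threshold of the whole system. For a nonsingular $A$, one negative eigenvalue is overcome by a long enough sequence, while two are never overcome.

## 6 Limitations

**The indefinite range.** When $\lambda_1<0<\Theta$, clustering is proved in time average only. Convergence of $D(t)$ along all times is not established there. The boundary case $\lambda_1<0=\Theta$ is not decided. Neither restriction affects Theorem 4.3 or Corollary 4.5.

**Architecture.** The results concern continuous depth and linear scores, and the lift (2) is not available for softmax attention. For nonsymmetric $A$ or $V\neq I$, only a sufficient condition is obtained.

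## 7 Conclusion

For normalized linear attention with identity values and a symmetric query–key matrix, the transition to generic clustering occurs at $\lambda_1+(n-1)\lambda_2=0$. Nonzero tied query and key projections, of any rank, always give exponential collapse of almost every input. The underlying mechanism is a conserved measure, which remains available when no interaction energy is known.

## Supplementary Material

**Notation.** By Lemma 3.3, the vectors $(a_j)$ are fixed and statements are proved for almost every initial $g$. Positive constants $c,C$ may depend on the weights, on $(a_j)$ and on the chosen set of initial matrices. In statements about one trajectory they may also depend on that trajectory. They never depend on time.

Let $\Pi_{ij}$ project onto $\operatorname{span}(x_i,x_j)$. Since $\dot y_j=Ly_j$,

$$
\frac{d}{dt}\log D_{ij}=\operatorname{tr}(\Pi_{ij}L)-x_i^\top Lx_i-x_j^\top Lx_j. \tag{3}
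$$

Thus $\log D_{ij}$ and $s$ are Lipschitz in $t$. For $V=I$, substituting $M=x_ix_i^\top+O(D)$ gives

$$
\frac{d}{dt}\log D_{ij}=-x_i^\top Ax_i+O(D). \tag{4}
$$

## A Theoretical Proofs and Derivations

### A.1 Proof of the Invariant Measure (Theorem 4.1)

In the coordinate $g$, $d\nu=|\det g|^{1-2d}dg$. A variation $\delta g=Bg$ gives $\delta x_j=P_{x_j}Bx_j$, and hence

$$
\delta L=\frac1n\sum_j\big(VP_{x_j}B\,x_jx_j^\top A+Vx_jx_j^\top B^\top P_{x_j}A\big).
$$

On $\mathbb R^{d\times d}$, the map $B\mapsto XBY$ has trace $\operatorname{tr}X\operatorname{tr}Y$, and $B\mapsto XB^\top Y$ has trace $\operatorname{tr}(X^\top Y)$. The trace of $B\mapsto\delta L$ is therefore

$$
\Delta=\frac1n\sum_j\big(\operatorname{tr}(VP_{x_j})\,x_j^\top Ax_j+\langle Vx_j,P_{x_j}Ax_j\rangle\big).
$$

The Euclidean divergence of $g\mapsto Lg$ is $d\operatorname{tr}L+\Delta$, and $\log|\det g|$ grows at rate $\operatorname{tr}L$. So the divergence with respect to $\nu$ is $\Delta-(d-1)\operatorname{tr}L$. With $E=V-I$, this equals

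$$
\frac1n\sum_j\big(\operatorname{tr}(EP_{x_j})\,x_j^\top Ax_j+\langle Ex_j,P_{x_j}Ax_j\rangle-(d-1)\,x_j^\top AEx_j\big).
$$

Its absolute value is at most $(2d-1)\varepsilon K$. Liouville's formula completes the proof. ∎

### A.2 Proof of the Moment Bound (Lemma 4.2)

It suffices to treat $D_{12}$. By homogeneity, take $R=1$ and replace $\delta$ by $\delta/R^d$. A fixed substitution $h\mapsto Th$ reduces to $a_1=e_1$ and $a_2=e_2$, with the rows $h_1,\dots,h_d$ bounded by $C$ and $|\det h|\ge c\delta$.

Let $\mathcal V$ be the volume spanned by $h_3,\dots,h_d$, with $\mathcal V=1$ if $d=2$. Project $h_1,h_2$ onto the plane orthogonal to these rows. Let $r_1,r_2$ be the lengths of the projections and $\phi$ the angle between them. The vectors $ge_1,ge_2$ form the dual basis in that plane, so

$$
D_{12}=|\sin\phi|,\qquad |\det h|=\mathcal V r_1r_2|\sin\phi|.
$$

In particular $|\sin\phi|\ge c\delta$. Passing to polar coordinates bounds the integral by

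$$
C\int \mathcal V^{-1-\theta}\,dh_3\cdots dh_d\cdot\int (r_1r_2)^{-\theta}\,dr_1dr_2\cdot\int_{|\sin\phi|\ge c\delta}\frac{d\phi}{|\sin\phi|},
$$

where all domains are bounded. The volume $\mathcal V$ is the product of the distances from each $h_k$ to $\operatorname{span}(h_3,\dots,h_{k-1})$. These spans have codimension at least three, so the first factor is finite. The second is finite because $\theta<1$. The third is $O(1+\log(1/\delta))$. ∎

### A.3 Proof of Exponential Clustering (Theorem 4.3)

Write $A=W^\top W$ and $\rho=\dot s=\frac1n\sum_j|Wx_j|^2$. Let $\mathcal B\subset\mathrm{GL}_d$ be a compact set on which every $Wga_j$ is nonzero. Countably many such sets cover almost every $g$.

*Growth of $h$.* Since $\frac d{dt}|Wy_j|^2=2y_j^\top AMAy_j\ge0$, one has $|Wy_j|\ge c$ for all $t\ge0$. Hence $1/|y_j|\le C|Wx_j|$. The identity

$$
\dot h=-\frac1n\sum_j\frac{a_j(Ax_j)^\top}{|y_j|}
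$$

then gives $\|\dot h\|\le C\rho$, so $\|h\|\le C(1+s)$.

If $s$ were bounded, then $h$ would be bounded with $|\det h|$ bounded below. The $y_j$ would then be bounded and $\rho$ would be bounded below, a contradiction. Thus $s$ increases strictly to infinity.

*Change of clock.* On $\{\rho>0\}$, divide the vector field (2) by $\rho$. The resulting flow $\Psi_s$ is defined on $\mathcal B$ for all $s\ge0$, and it preserves $\rho\,d\nu$ by Theorem 4.1. On $\Psi_k(\mathcal B)$ one has $\|h\|\le C(1+k)$ and $ce^{-k}\le|\det h|\le Ce^{-k}$. Also $\rho\ge c$ on $\mathcal B$, and $\rho\le\|A\|$ everywhere. Lemma 4.2 with $\theta=1/2$ yields

$$
\int_{\mathcal B}\big(e^kD\circ\Psi_k\big)^{1/2}d\nu\le C(1+k)^{d^2-3d/2+1}\le C(1+k)^{d^2-2}.
$$

Multiply by $(1+k)^{-d^2}$ and sum over the integers $k\ge0$. The series converges almost everywhere, so almost every trajectory satisfies

$$
D\le C(1+s)^{2d^2}e^{-s} \tag{5}
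$$

at integer values of $s$. Moreover,

$$
|\dot x_i|\le D\,|Wx_i|\cdot\frac1n\sum_j|Wx_j|\le\sqrt n\,\rho D.
$$

Hence $|dx_i/ds|\le\sqrt nD$ and $|dD/ds|\le2\sqrt nD$. This extends (5) to all $s$. It also shows that $x_i\to\epsilon_iv$ for a unit vector $v$ and signs $\epsilon_i$, with an error of the order in (5).

*The limit has positive score.* Because $M^2\preceq M$,

$$
\frac d{dt}\,\frac1n\sum_i\log|y_i|=\operatorname{tr}(M^2A)\le\rho.
$$

Because $M\succeq x_ix_i^\top/n$,

$$
\frac d{dt}\,\frac1n\sum_i\log|Wy_i|=\frac1n\sum_i\frac{x_i^\top AMAx_i}{|Wx_i|^2}\ge\frac\rho n.
$$

Subtracting and integrating gives $\max_i|Wx_i|\ge ce^{-(1-1/n)s}$. If $Wv=0$, this contradicts the error bound just obtained. So $\lambda_*>0$.

*Rate.* Now $s(t)/t\to\lambda_*$, so $D$ and $|x_i-\epsilon_iv|$ are integrable in $t$. By (4), $\log D_{ij}=-\lambda_*t+O(1)$ for $i\ne j$. Integrating $|\dot x_i|\le\|A\|D$ gives the remaining bound. ∎

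### A.4 Proof of Clustering Above the Threshold (Theorem 4.4, Part 1)

If $\lambda_1\ge0$, Theorem 4.3 applies. Assume therefore that $\lambda_1<0<\lambda_2$ and $|\lambda_1|<(n-1)\lambda_2$.

Set $N=hA^{-1}h^\top$. Like $A$, it has one negative and $d-1$ positive eigenvalues. By (2), $\dot N=-2hMh^\top$, so

$$
N_t=N_0-\sum_j\omega_j(t)\,a_ja_j^\top,\qquad \omega_j(t)=\frac2n\int_0^t|y_j|^{-2}. \tag{6}
$$

Whenever $N_{11}<0$, write

$$
N=\begin{pmatrix}-u&b^\top\\ b&H-bb^\top/u\end{pmatrix},\qquad w=h^\top e_1,\qquad A^+=A+\frac{2ww^\top}{u}.
$$

Then $H\succ0$, $|\det N|=u\det H$ and $w^\top A^{-1}w=-u$. For $a=(\gamma,a')\in\mathbb R\times\mathbb R^{d-1}$, put $z=a'+\gamma b/u$. Block inversion of $N$ and the identity $w^\top ga=\gamma$ give

$$
(ga)^\top A(ga)=z^\top H^{-1}z-\frac{\gamma^2}u,\qquad (ga)^\top A^+(ga)=z^\top H^{-1}z+\frac{\gamma^2}u. \tag{7}
$$

In particular $A^+\succ0$. Its inverse is $A^{-1}+2A^{-1}ww^\top A^{-1}/u$, so

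$$
\|A^+\|+\|(A^+)^{-1}\|\le C(1+|w|^2/u). \tag{8}
$$

The proof relies on two lemmas.

**Lemma A.1 (Image of the Invariant Measure).** For $R\ge1$, let $\Omega_R=\{h:N_{11}<0,\ |w|^2\le Ru\}$. Let $\mathcal S$ be the set of symmetric matrices with the signature of $A$ and with $N_{11}<0$. The image of $\nu|_{\Omega_R}$ under $h\mapsto N$ is $c_R\,dN/|\det N|$ on $\mathcal S$, where $c_R\le CR^{d^2/2}$.

*Proof.* Let $N$ range over a compact subset of $\mathcal S$. Then $|\det h|$ is bounded below, and

$$
h(A^+)^{-1}h^\top=N+2Ne_1e_1^\top N/u
$$

is bounded. By (8), $\|h\|^2\le CR$ on $\Omega_R$. The image measure therefore gives this compact set mass at most $CR^{d^2/2}$.

For invertible lower triangular $T$, the map $h\mapsto Th$ preserves $\Omega_R$ and multiplies $\nu$ by $|\det T|^{d-1}$. The induced action $N\mapsto TNT^\top$ multiplies $dN/|\det N|$ by the same factor. This action is transitive on $\mathcal S$, since every element has the form $T\operatorname{diag}(-1,1,\dots,1)T^\top$. Radon measures on a homogeneous space with the same multiplier are proportional. Evaluating both on one compact set with nonempty interior bounds $c_R$. ∎

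**Lemma A.2 (Self-Score of Two Lines).** Let $x,v$ be independent unit vectors with $x^\top Av=0$. Put $\mu=x^\top Ax$ and $\lambda=v^\top Av$. If $\lambda\ge0$, then $(n-1)\lambda+\mu>0$.

*Proof.* Let $\beta_-\le\beta_+$ be the eigenvalues of the compression of $A$ to $\operatorname{span}(x,v)$. By interlacing, $\beta_-\ge\lambda_1$ and $\beta_+\ge\lambda_2>0$. With $S=|x\wedge v|\in(0,1]$,

$$
\lambda+\mu=S^2(\beta_++\beta_-),\qquad \lambda\mu=S^2\beta_+\beta_-.
$$

If $\mu\ge0$, the compression is positive semidefinite and nonzero, and the claim follows. Otherwise $\beta_-<0$ and $\lambda>0$. The ratios $r=|\mu|/\lambda$ and $r'=|\beta_-|/\beta_+<n-1$ then satisfy

$$
\sqrt r-1/\sqrt r=S\big(\sqrt{r'}-1/\sqrt{r'}\big).
$$

If $r'<1$ then $r<1$, and if $r'\ge1$ then $r\le r'$. In both cases $r<n-1$. ∎

**Step 1: Localization.** At most one $\omega_j$ is unbounded. Indeed, if $\omega_i$ and $\omega_j$ both diverged, (6) would make $N$ negative definite on $\operatorname{span}(a_i,a_j)$. Relabel so that $\omega_j$ is bounded for $j\ge2$.

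Near any initial matrix one can fix a vector $e$ with $e^\top a_1=1$ and $e^\top N_0e<0$. A substitution $(a_j,h)\mapsto(Ta_j,Th)$ makes $a_1=e=e_1$. It leaves the tokens unchanged and multiplies $\nu$ by a constant. By a countable covering, it suffices to treat a Borel set $\mathcal B$, relatively compact in $\mathrm{GL}_d$, on which

$$
u(0)\ge c,\qquad \omega_j(\infty)\le C\quad(j\ge2).
$$

Since $a_1=e_1$, the weight $\omega_1$ affects only $N_{11}$. The variable $u$ is nondecreasing, and $g,h$ grow at most exponentially. Hence, for $t\ge1$,

$$
c\le u\le e^{Ct},\qquad |b|\le C,\qquad e^{-Ct}I\preceq H\preceq CI. \tag{9}
$$

Furthermore $\dot w=-AMw$ and $|Mw|^2\le w^\top Mw=\dot u/2$. The Cauchy–Schwarz inequality gives

$$
|w|^2\le Ct\,u\qquad(t\ge1). \tag{10}
$$

**Step 2: Almost-sure bounds on the spread.** By Theorem 4.1, Lemma A.1 and (10), the image of $\nu|_{\mathcal B}$ under $h_0\mapsto N_t$ is at most

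$$
Ct^{d^2/2}\,\frac{du}{u}\,db\,\frac{dH}{\det H},
$$

restricted to the region (9).

Let $\eta_1\le\dots\le\eta_{d-1}$ be the eigenvalues of $H$, and let $\xi$ be a unit eigenvector for $\eta_1$. In spectral coordinates, $dH$ is a constant times $\prod_{i<j}(\eta_j-\eta_i)\,d\eta\,dO$, where $dO$ is Haar measure on the eigenvector frame. Since $\prod_{i<j}(\eta_j-\eta_i)\le\prod_j\eta_j^{j-1}$,

$$
\frac{dH}{\det H}\le C\,\frac{d\eta_1}{\eta_1}\,d\eta_2\cdots d\eta_{d-1}\,dO.
$$

The integrals in $u$ and $\eta_1$ each contribute $O(t)$.

Write $a_j=(\gamma_j,a_j')$ and $z_j=a_j'+\gamma_jb/u$. For small $\delta$, each of the following events has measure at most $Ct^{d^2/2+2}\delta$:

- $\eta_2<\delta$, an event that is omitted when $d=2$.
- $|b|<\delta$.
- $|z_j|<\delta$ for some $j\ge2$. Since $a_j'\ne0$, this forces $\gamma_j\neq0$ and $u\le C$, and it then confines $b$ to a ball of radius $C\delta$.
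- $|\xi^\top z_j|<\delta|z_j|$ for some $j$. Here $\xi$ is uniform under $dO$, while $z_j$ depends only on $(u,b)$.

Take $\delta=t^{-d^2/2-4}$. By the Borel–Cantelli lemma, for almost every initial matrix in $\mathcal B$ none of these events occurs at large integer times.

At such a time, (7) identifies $y_j$, in the inner product $A^+$, with the Euclidean vector $(\gamma_j/\sqrt u,\ H^{-1/2}z_j)$. The tangent of its angle to the line spanned by $(0,\xi)$ is at most

$$
\frac{|\gamma_j|/\sqrt u+|z_j|/\sqrt\delta}{\delta|z_j|/\sqrt{\eta_1}}.
$$

For $j\ge2$ this is at most $C\delta^{-2}\sqrt{\eta_1}$. For $j=1$ one has $z_1=b/u$, and the bound is $C\delta^{-2}\sqrt{u\eta_1}$. Also $\eta_1\le\delta^{-(d-2)}\det H$.

Returning to the Euclidean inner product multiplies sines of angles by at most the condition number of $A^+$. This is $O(t^2)$ by (8) and (10). Put $\sigma=-\frac12\log\det H$ and $D'=\max_{i,j\ge2}D_{ij}$. Since $u\det H=|\det N_0|e^{-2s}$ and $u\ge c$, it follows that

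$$
D'(t)\le C(1+t)^Ce^{-\sigma(t)},\qquad D(t)\le C(1+t)^Ce^{-s(t)} \tag{11}
$$

at integer times.

**Step 3: All but one token align.** Differentiating the same determinant identity gives

$$
\dot\sigma=\dot s+\frac{\dot u}{2u}=\frac1n\sum_jq(x_j),\qquad q(x)=x^\top Ax+\frac{(w^\top x)^2}{u}.
$$

By (7), $q\ge0$. Since $q(x)\ge x^\top Ax$, the restriction of $q$ to any plane has top eigenvalue at least $\lambda_2$. Hence

$$
q(x_i)+q(x_j)\ge\lambda_2(1-|x_i^\top x_j|)\ge\tfrac12\lambda_2D_{ij}^2,
$$

and so $\dot\sigma\ge\lambda_2D^2/(2n)$. In particular $\sigma$ is nondecreasing. Comparing $t$ with $\lceil t\rceil$ through (3) extends (11) to all $t\ge0$.

Fix a large constant $C_1$. The times in $[0,T]$ with $\sigma\le C_1\log T$ contribute $O(\log T)$ to $\int_0^TD'^2$. At all other times in $[0,T]$, (11) gives $D'=O(1/T)$. Therefore

$$
\int_0^TD'^2\,dt=O(\log T). \tag{12}
$$

**Step 4: The last token aligns.** Suppose that $\int_0^{T_k}D\ge2\epsilon T_k$ for some $\epsilon>0$ and some $T_k\to\infty$. Let $t_k$ be the last time in $[0,T_k]$ with $D\ge\epsilon$. Then $\int_0^{t_k}D\ge\epsilon T_k$, so $t_k\to\infty$. By (11), $s(t_k)\le C\log t_k$ for large $k$.

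Let $\mathfrak m$ be a weak limit of the time averages of the token trajectory over $[0,t_k]$. It is an invariant probability measure for (1), and

$$
\int D\,d\mathfrak m\ge\epsilon,\qquad \int\operatorname{tr}(MA)\,d\mathfrak m\le0. \tag{13}
$$

By (12), $\mathfrak m$-almost surely $x_j=\pm v$ for all $j\ge2$, where $v=x_2$. By (7), $x_2^\top Ax_2\ge-C|y_2|^{-2}$ along the trajectory, and the right side is integrable because $\omega_2$ is bounded. So $\lambda:=v^\top Av\ge0$ almost surely.

Write $\mu=x_1^\top Ax_1$, $p=x_1^\top Av$ and $\chi=x_1^\top v$. On these configurations, (1) becomes $\dot x_1=\frac{n-1}np(v-\chi x_1)$ and $\dot v=\frac1np(x_1-\chi v)$. Consequently

$$
\dot\chi=p(1-\chi^2),\qquad \dot p=\Big(\frac{(n-1)\lambda+\mu}{n}-\chi p\Big)p. \tag{14}
$$

The sign of $p$ is thus constant on orbits. The bounded function $\operatorname{sign}(p)\chi$ has time derivative $|p|(1-\chi^2)\ge0$. Invariance of $\mathfrak m$ forces $p(1-\chi^2)=0$ almost surely.

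Where $D=0$, one has $\operatorname{tr}(MA)=\lambda\ge0$. Where $D>0$, one has $p=0$, and Lemma A.2 gives $\operatorname{tr}(MA)=((n-1)\lambda+\mu)/n>0$. This contradicts (13). ∎

### A.5 Proof of Failure Below the Threshold (Theorem 4.4, Part 2)

The following stability criterion is used. Suppose that, in local coordinates $(\zeta,q)$ centered at an equilibrium, a smooth vector field vanishes on $\{q=0\}$. Suppose also that all eigenvalues of $\Lambda=\partial_q\dot q(0)$ have negative real part. In a ball of small radius $r$, one then has $\dot q=(\Lambda+O(r))q$ and $\dot\zeta=O(|q|)$. So $q$ decays exponentially, the total displacement is $O(|q(0)|)$, and the equilibrium is Lyapunov stable.

Let $e_1,\dots,e_d$ be orthonormal eigenvectors of $A$. Since $\Theta<0$, one has $\lambda_1<0$.

*Case 1: $\lambda_d>0$.* On unit vectors orthogonal to $e_1$, the form $A$ takes every value in $[\lambda_2,\lambda_d]$. Choose such a vector $v$ with

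$$
0<\lambda:=v^\top Av<\frac{|\lambda_1|}{n-1}.
$$

Consider the equilibrium $x_1=e_1$, $x_2=\dots=x_n=v$. Let $q$ consist of $\xi_j=P_v(x_j-x_2)$ for $j\ge3$, together with $p=x_1^\top Ax_2$. These functions have independent differentials, and near the equilibrium the vector field vanishes where they do. To first order,

$$
\dot\xi_j=P_vL\xi_j-(v^\top Lv)\xi_j=\frac{\lambda_1}ne_1e_1^\top\xi_j-\frac{(n-1)\lambda}n\xi_j.
$$

By (14), $\dot p=\frac{(n-1)\lambda+\lambda_1}{n}p$ to first order, up to terms linear in the $\xi_j$. So $\Lambda$ is block triangular with negative eigenvalues. The equilibrium is stable and has $D=1$.

*Case 2: $\lambda_d=0$.* Let $m=\min(n,\operatorname{rank}A)\ge1$. Put $x_i=e_i$ for $i\le m$ and $x_j=e_d$ for $j>m$. Let $q$ consist of $p_{il}=x_i^\top Ax_l$ for $i<l\le m$, together with $q_j=Ax_j\in\operatorname{range}A$ for $j>m$. These functions have independent differentials. Where they vanish, so do all scores between distinct tokens, and hence so does the vector field. To first order,

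$$
\dot p_{il}=\frac{\lambda_i+\lambda_l}{n}\,p_{il},\qquad \dot q_j=\frac1nAq_j.
$$

The second equation occurs only when $m=\operatorname{rank}A$. Since $A$ is negative definite on its range, the equilibrium is stable, and again $D=1$.

*Case 3: $\lambda_d<0$.* By (4), every nonzero $D_{ij}$ increases whenever $D$ is below a fixed positive constant. Thus every input with $D(0)>0$ stays spread. ∎

### A.6 Proof for General Weights (Proposition 4.6)

*Growth of $h$.* Let $\ell_1\le\dots\le\ell_d$ be the logarithms of the singular values of $g$. Put $f_m=\ell_1+\dots+\ell_m$ and $f_0=0$. For $\Gamma>0$ define the Lipschitz function of time

$$
F=\min_{1\le m\le d}\Big(\frac{f_m}m-\Gamma m\Big).
$$

Suppose the minimum is attained at $m<d$. The sequence $f_k-\Gamma k^2-kF$, for $0\le k\le d$, is nonnegative and vanishes at $k=m$. Its second difference there is nonnegative, which gives $\ell_{m+1}-\ell_m\ge2\Gamma$. Hence $f_m$ is smooth near $g$, and $\dot f_m=\operatorname{tr}(\Pi L)$. Here $\Pi$ projects onto the left singular vectors of the $m$ smallest singular values.

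By general position and compactness, there is $c>0$ such that at most $m$ of the $a_j$ lie within distance $c$ of any $m$-dimensional subspace. Apply this to the span of the corresponding right singular vectors. All but $m$ tokens then satisfy $|\Pi x_j|\le Ce^{-2\Gamma}$, with $C$ independent of $\Gamma$. Therefore

$$
\dot f_m=\frac1n\sum_jx_j^\top A\Pi Vx_j\ge-K\Big(\frac mn+Ce^{-2\Gamma}+\varepsilon\Big).
$$

For $m=d$, one has $\dot f_d=\operatorname{tr}L\ge\alpha-\varepsilon K$.

It follows that $\dot F\ge-\kappa$ almost everywhere, where $\kappa=K(1/n+\varepsilon+Ce^{-2\Gamma})$. Since $\ell_1\ge F$, one obtains $\|h_t\|\le C_\Gamma e^{\kappa t}$, uniformly over any compact set $\mathcal B\subset\mathrm{GL}_d$ of initial matrices.

*Decay of the spread.* Theorem 4.1 and Lemma 4.2 give

$$
\int_{\mathcal B}\big(e^{s(t)}D(t)\big)^\theta d\nu\le C_{\Gamma,\theta}(1+t)\exp\big((2d-1)\varepsilon Kt+d(d-1-\theta)\kappa t\big).
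$$

Apply Markov's inequality and the Borel–Cantelli lemma at integer times, and interpolate with (3). For almost every initial matrix,

$$
\limsup_{t\to\infty}\frac{s(t)+\log D(t)}t\le\frac{(2d-1)\varepsilon K+d(d-1-\theta)\kappa}{\theta}.
$$

Let $\theta\to1$ and $\Gamma\to\infty$ along sequences. The right side tends to $d(d-2)K/n+(d^2-1)\varepsilon K$. The claim follows from $s(t)\ge(\alpha-\varepsilon K)t$ and Lemma 3.3. ∎
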